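# Worst-Case Information Gain of VC and Littlestone Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax excess risk of realizable classification is controlled by the information gain $I(W;Y|X,Z^n)$ under the least favorable prior. For a class of VC-dimension $D$, the known bounds on this quantity are asymptotic to $D\log n/n$, and Hafez-Kolahi, Moniri and Kasaei conjectured that the logarithm can be removed. In this paper, we study how much room for improvement there is. The conjectured rate $1/n$ holds for a class exactly when its star number is finite, and it can fail for a single prior. The leading constant $D$, however, is never optimal. Let $c_D=\max_{\lambda}\lambda\,\mathbb P(\mathrm{Poisson}(\lambda)<D)$. We prove that the optimal constant lies between $c_D$ and $c_D+(D-c_D)^2/D$. This determines it up to an additive $O(\log D)$ and shows that it is $D-(1+o(1))\sqrt{D\log D}$. For VC-dimension one it is exactly $1/e$, and for Littlestone dimension $L$ it is exactly $c_L$, for every $L$. The upper bounds are attained by a predictor that knows neither the prior nor the input distribution.

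**Index Terms:** excess risk, information gain, logarithmic loss, VC-dimension, Littlestone dimension.

## I. Introduction

A basic quantity in Bayesian learning is the information that one more label carries about the unknown parameter after $n$ examples have been seen. This *information gain*, $I(W;Y|X,Z^n)$, is the minimum excess risk under logarithmic loss, and it bounds the minimum excess risk under many other losses [2], [3], [4].

Hafez-Kolahi, Moniri and Kasaei [1] carried these bounds to the frequentist setting by a minimax theorem. For realizable classification, they bound the minimax excess risk by three times the largest information gain over all priors. The Sauer–Shelah lemma then gives the rate $D\log n/n$ for a class of VC-dimension $D$. Since the optimal error probability is of order $D/n$, they conjectured that the information gain is $O(D/n)$ as well [1, Sec. IV-D].

In this paper, we first show that the conjecture is false and identify the classes for which it fails. This part is elementary. It leaves the question of whether the bound $D\log n/n$ can be improved at all. There are reasons to expect that it cannot: the Sauer–Shelah lemma is tight, the error probability $D/n$ is tight including its constant [6], and $D\log n/n$ is the right answer if the examples are only assumed to be exchangeable.

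Our main result is that independence of the examples does allow an improvement, whose size is governed by a Poisson extremal problem. Informally, a class of dimension $D$ can surprise the learner $D$ times, by $\log n$ nats each time. The world would like the surprises to be frequent, but also not to be used up by time $n$. If they arrive at rate $\lambda/n$, the information gain is about
$$\lambda\,\mathbb P(\mathrm{Poisson}(\lambda)<D)\,\frac{\log n}{n}.$$
We construct classes that behave in this way and prove that no class of the same Littlestone dimension is harder. A VC class might divide its budget into many smaller surprises. We prove that this raises the constant by at most $O(\log D)$, and not at all when $D=1$.

All proofs are collected in the appendix.

## II. Notations and preliminaries

Let $\mathcal H$ be a class of functions from $\mathcal X$ to $\{0,1\}$ with VC-dimension $1\le D<\infty$. We take $\mathcal X$ countable; this is used only to make all predictors measurable. A parameter $w$ consists of a distribution $P_X^w$ and a target $h_w\in\mathcal H$. Given $W=w$, the training examples $Z^n=((X_i,Y_i))_{i\le n}$ and the test example $Z=(X,Y)$ are i.i.d., with $X\sim P_X^w$ and $Y=h_w(X)$. We study
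$$\mathcal I_n(\mathcal H)=\sup_{P_W} I(W;Y|X,Z^n).$$

Since $Y$ is a function of $(W,X)$, every probabilistic predictor $Q$, possibly randomized, satisfies
$$I(W;Y|X,Z^n)=H(Y|X,Z^n)\le \sup_w \mathbb E^w[-\log Q(Y|X,Z^n)].\tag{1}$$
Here $\mathbb E^w$ is expectation given $W=w$. Logarithms are natural, $h_b$ is the binary entropy, and $x_+=\max\{x,0\}$. In asymptotics in $n$, implied constants depend only on the dimension under consideration.

For a set $T$ of labeled examples, $\mathcal H_T$ is the set of hypotheses consistent with $T$. We write $T+z$ for $T\cup\{z\}$, and $\bar z=(x,1-y)$ for $z=(x,y)$.

The *star number* $s$ of $\mathcal H$ [7] is the supremum of all $r$ for which there are points $x_1,\dots,x_r$ and hypotheses $h_0,\dots,h_r\in\mathcal H$ such that, on these points, $h_i$ differs from $h_0$ exactly at $x_i$. The *Littlestone dimension* $L=\mathrm{Ldim}(\mathcal H)$ is the optimal mistake bound of a deterministic online learner [9]. Both are at least $D$. We set $\mathrm{Ldim}(\emptyset)=-\infty$.

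The following known facts are used.

- **(F1)** $\mathcal H$ induces at most $(m+1)^D$ label vectors on $m$ points (the Sauer–Shelah lemma).
- **(F2)** A set $V\subseteq\{0,1\}^m$ of VC-dimension at most $D$ spans at most $D|V|$ edges of the cube. The resulting one-inclusion classifier, trained on $Z^n$, has error probability at most $D/(n+1)$ for every $w$ [5].
- **(F3)** With probability at least $1-\delta$, every hypothesis in $\mathcal H$ consistent with $m\ge2$ examples has error at most $C(D\log m+\log(1/\delta))/m$, where $C$ is absolute [10].
- **(F4)** If a nonempty class has finite Littlestone dimension, then for each $x$, at most one of the restrictions $h(x)=0$ and $h(x)=1$ preserves that dimension [9].

## III. Necessity of the logarithmic factor

### A. Earlier bounds on the information gain

The relation between information gain and VC-dimension goes back to Haussler, Kearns and Schapire [4]. The argument of [1] and [2] combines (F1) with
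$$I(W;Y|X,Z^n)\le H(Y^n|X^n)/n .$$
Alternatively, (F2) and Fano's inequality give the bound $h_b(D/(n+1))$ for $n+1\ge 2D$. Both bounds are asymptotic to $D\log n/n$, and we know of no smaller constant in the literature.

The rate $D/n$ has been recovered from other information measures, by Haghifam, Moran, Roy and Dziugaite [12] with leave-one-out conditional mutual information, and by Hanneke and Wang [13] with evaluated conditional mutual information. These measures depend on a learning algorithm, which can be chosen to make them small. The information gain offers no such choice, so those results do not decide the conjecture of [1]. (The conjecture is printed with $I(W;Y^n|X^n)$, but the surrounding discussion shows that $I(W;Y|X,Z^n)$ is meant.)

### B. For which classes does the conjectured rate hold?

**Theorem 1.** *Let $\mathcal H$ have VC-dimension $D$ and star number $s$.*

*(a) If $s<\infty$, then $\displaystyle \mathcal I_n(\mathcal H)\le \frac{D}{n+1}\log\frac{es}{D}$.*

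*(b) If $s=\infty$, then $\displaystyle \mathcal I_n(\mathcal H)\ge \frac{\log n-O(1)}{en}$.*

Thus the rate $1/n$ holds for thresholds and fails for intervals and half-planes, and no class has a rate strictly between $1/n$ and $\log n/n$. Hanneke [8] proved an analogous dichotomy for the error of consistent learners.

### C. A Poisson constant

Let $G_k$ be a sum of $k$ independent standard exponential variables, and define
$$c_k=\max_{\lambda>0}\lambda\,\mathbb P(\mathrm{Poisson}(\lambda)<k)=\max_{\lambda>0}\lambda\,\mathbb P(G_k>\lambda),\qquad \rho_k=\frac{c_k}{k}.$$
For example, $c_1=1/e$, and $c_2=\phi^3e^{-\phi}\approx0.840$, where $\phi$ is the golden ratio.

**Lemma 2.** *(a) For independent standard exponentials $E_1,\dots,E_k$, weights $a_i\ge0$ and $t>0$,*
$$t\,\mathbb P\Big(\sum_i a_iE_i>t\Big)\le\rho_k\sum_i a_i .$$

*(b) We have $\rho_k\le\rho_{k+1}<1$ and $c_{k+1}\le c_k+1$.*

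*(c) We have $k-c_k\le\sqrt{k\log k}+\sqrt k$, and $k-c_k\sim\sqrt{k\log k}$ as $k\to\infty$.*

Let $\mathbb F$ be the algebraic closure of the field with two elements. Let $\mathcal G_D$ be the class of indicators of graphs of polynomials of degree less than $D$, on the domain $\mathbb F^2$.

**Theorem 3.** *The class $\mathcal G_D$ has VC-dimension and Littlestone dimension $D$, and*
$$\mathcal I_n(\mathcal G_D)\ge\frac{c_D\log n-O(\log\log n)}{n}.$$
*This holds already for finitely supported priors under which $X$ is independent of $W$.*

### D. Individual rates

The prior in Theorem 3 depends on $n$. Since [1] motivates the conjecture by fixed-prior asymptotics, one may hope that it survives for each fixed prior. The next theorem rules this out. Its proof joins hard instances at many scales, a standard approach to individual lower bounds [14].

**Theorem 4.** *For every $D$, there are a class of VC-dimension $D$, one input distribution independent of $W$, and one prior, such that*
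$$\limsup_{n\to\infty}\frac{n}{\log n}\,I(W;Y|X,Z^n)\ge c_D .$$
*The corresponding family of data distributions is compact in total variation, as required in [1, Theorem 1].*

Passing to a subsequence is necessary here. When $X$ is independent of $W$, the first $n$ information gains sum to $H(Y^n|X^n)\le D\log(n+1)$, so $\liminf_n nI(W;Y|X,Z^n)\le D$. The heuristic in [1] takes differences of this cumulative bound. It fails because the information can arrive in bursts.

## IV. Designing a predictor with a smaller constant

We now state the main result.

**Theorem 5.** *There is a predictor $Q$, depending only on $\mathcal H$ and $n$, such that*
$$\mathcal I_n(\mathcal H)\le\sup_w\mathbb E^w[-\log Q(Y|X,Z^n)]\le\frac{\alpha\log n+O(\log\log n)}{n},$$
*where $\alpha$ can be taken as follows.*

*(a) If $\mathcal H$ has Littlestone dimension $L<\infty$, then $\alpha=c_L$.*

*(b) If $\mathcal H$ has VC-dimension $D$, then $\alpha=c_D+(D-c_D)^2/D$, which is less than $D$.*

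*(c) If $\mathcal H$ has VC-dimension one, then $\alpha=1/e$.*

Combining this with Theorem 3 and Lemma 2(c) gives the following.

**Corollary 6.** *For every $L\ge1$,*
$$\sup_{\mathrm{Ldim}(\mathcal H)=L}\mathcal I_n(\mathcal H)=\frac{c_L\log n+O(\log\log n)}{n}.$$
*The same formula holds with the constant $1/e$ for the supremum over classes of VC-dimension one. For every $D$, all limit points of*
$$\frac{n}{\log n}\sup_{\mathrm{VC}(\mathcal H)=D}\mathcal I_n(\mathcal H)$$
*lie in $[c_D,\ c_D+(1+\sqrt{\log D})^2]$. In particular, they equal $D-(1+o(1))\sqrt{D\log D}$ as $D\to\infty$.*

By (1), the same conclusions hold for the minimax logarithmic loss.

### A. The predictor

Let $d=L$ in case (a) and $d=D$ otherwise. For large $n$, set
$$m=\Big\lfloor \frac n{\log n}\Big\rfloor,\qquad u=1-\rho_d,\qquad k=\Big\lceil \frac du\Big\rceil,\qquad\beta=(\log n)^{-2k-2}.$$
Split the training sample into three blocks of sizes $m$, $m$ and $n-2m$.

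From the first block, choose any consistent $f_0\in\mathcal H$. Let $S$ be the set of examples in the third block that $f_0$ misclassifies. Let $f_1$ be the one-inclusion classifier trained on all of $Z^n$.

The second block, with independent randomness if needed, defines a *potential*. This is a nonincreasing function $\Phi$ from finite sets of labeled examples to $[-\infty,d]$. Writing $\Delta(z|T)=\Phi(T)-\Phi(T+z)$, we require that for every $w$ and every fixed $T$ consistent with $h_w$,
$$\Phi(T)\ge0,\qquad \mathbb E^w\big[n^{-\Delta(\bar Z|T)}\big]\le\frac{2ed\log^2n}{n}.\tag{2}$$
The second condition says that wrong labels usually lower the potential by nearly one unit or more. Potentials are constructed in Lemma 8. The *surprise* of an example $z$ is
$$\gamma(z)=\gamma(z,S)=\min\Big\{1,\ \min_{T\subseteq S,\ |T|\le k}\Delta(z|T)\Big\}.\tag{3}$$

The predictor trusts $f_1$ and gives the other label, $y'=1-f_1(x)$, the probability $\beta\sigma(x)$, where
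$$\sigma(x)=\begin{cases}1,&f_0(x)=y',\\ n^{-\gamma((x,y'))},&\text{otherwise.}\end{cases}$$

Its loss is essentially $\log n$ times the expected surprise of the examples that both classifiers miss. To bound this, we scan the third block and retain only examples whose current surprise exceeds $u$. Given the retained examples, the waiting times between them are, after Poissonization, independent exponentials. Lemma 2(a) then produces the constant $c_d$.

## V. A discussion about the scope of the theorems

**(1) Independence is essential.** Suppose that the $n+1$ inputs are instead a random ordering of $n+1$ fixed points. Let the target be a uniform $D$-subset with probability $1-\epsilon$ and a uniform $(D-1)$-subset otherwise. The class of all sets of size at most $D$ has VC-dimension and Littlestone dimension $D$.

With probability $(1-\epsilon)D/(n+1)$, the target has size $D$ and contains the test point. The posterior odds of the correct label are then
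$$\frac{1-\epsilon}{\epsilon}\cdot\frac{D}{n+2-D}.$$
For $\epsilon=1/\log n$, the information gain is therefore at least $(D-o(1))\log n/n$. Hence no argument that uses only exchangeability of the $n+1$ examples can prove Theorem 5.

**(2) The input distribution.** The lower bounds use a known input distribution, whereas the upper bounds allow it to be unknown and to depend on the target. Corollary 6 therefore holds in both settings.

**(3) What is not determined.** For VC-dimension $D\ge2$ we do not obtain the exact constant. For $D=2$, for example, we only place it between $0.83$ and $1.52$. Also, Theorem 5 concerns a fixed dimension as $n\to\infty$.

## VI. Conclusion and future work

In this paper, the worst-case information gain of realizable classification was studied. It was shown that the bound of [1] cannot yield the rate $1/n$ for any class with infinite star number. It was also shown that its leading constant can be lowered from $D$ to $D-(1+o(1))\sqrt{D\log D}$ and no further, and the exact constant was found for every Littlestone dimension.

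We expect that $c_D$ is also the exact constant for every VC-dimension. The loss in Theorem 5(b) comes from the treatment of surprises smaller than $u$, which are controlled only through (F2). Determining the constants of particular geometric classes, such as half-spaces, is another open direction.

## Appendix

### A. Proof of Theorem 1

(a) Regard the test example as $Z_{n+1}$. Given $X^{n+1}$, let $\mu$ be the conditional law of $Y^{n+1}$. Consider the subgraph of the cube induced by the label vectors of $\mathcal H$ on $X^{n+1}$. For each of its edges $\ell=\{y,y'\}$, put
$$a_\ell=\min\{\mu(y),\mu(y')\},\qquad b_\ell=\mu(y)+\mu(y').$$
Edges with $a_\ell=0$ may be omitted. By exchangeability and $h_b(x)\le x\log(e/x)$,
$$(n+1)H(Y|X,Z^n)=\mathbb E\sum_\ell b_\ell\, h_b\Big(\frac{a_\ell}{b_\ell}\Big)\le\mathbb E\sum_\ell a_\ell\log\frac{eb_\ell}{a_\ell}.$$

Every vertex has degree at most $s$, so $\sum_\ell b_\ell\le s$. Applying (F2) to the level sets of $\mu$ gives a weighted edge bound of the kind used by Haussler [11]:
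$$a:=\sum_\ell a_\ell\le\int_0^1D\,|\{y:\mu(y)>t\}|\,dt=D.$$
By the log-sum inequality, the sum inside the last expectation is at most $a\log(es/a)$. This increases with $a$ on $(0,s]$, and $a\le D\le s$.

(b) Take a star with $n$ points. Let $X$ be uniform on these points and let the target be uniform on $h_1,\dots,h_n$. Let $r$ be the number of points absent from $X^n$.

Given $X^n$, all training labels agree with $h_0$ with probability $r/n$. In that case each absent point has label entropy $h_b(1/r)\ge(\log r)/r$, and $X$ is absent with probability $r/n$. Thus
$$H(Y|X,Z^n)\ge\mathbb E[r\log r]/n^2.$$
Since $\mathbb Er=n(1-1/n)^n=n/e+O(1)$, Jensen's inequality completes the proof. ∎

### B. Proof of Lemma 2

(a) We use the classical independence of $G=\sum_iE_i$ and the vector $(E_i/G)_i$; see [16] for related tail comparisons. Put $V=\sum_ia_iE_i/G$. By the definition of $c_k$,
$$t\,\mathbb P(GV>t\mid V)\le c_kV.$$
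By symmetry, $\mathbb EV=\sum_ia_i/k$.

(b) Apply (a) with the $k+1$ weights $(1,\dots,1,0)$ and maximize over $t$ to get $c_k\le k\rho_{k+1}$. Markov's inequality is strict for $G_k$, so $\rho_k<1$.

For $x\ge0$ we have $\lambda\,\mathbb P(G_k+x>\lambda)\le c_k+x$. This is clear if $x\ge\lambda$, and otherwise follows by writing $\lambda=(\lambda-x)+x$. Averaging over a standard exponential $x$ gives $c_{k+1}\le c_k+1$.

(c) For $\theta\ge0$ we have $\mathbb Ee^{-\theta(G_k-k)}\le e^{k\theta^2/2}$. Hence $\lambda=k-\sqrt{k\log k}$ satisfies $\mathbb P(G_k\le\lambda)\le k^{-1/2}$, which gives the first claim.

For the converse, fix $\epsilon\in(0,1)$ and put $\lambda_0=k-(1-\epsilon)\sqrt{k\log k}$. If $\lambda\le\lambda_0$, then $\lambda\,\mathbb P(G_k>\lambda)\le\lambda_0$. If $\lambda>\lambda_0$, then
$$\lambda\,\mathbb P(G_k>\lambda)\le\mathbb E[G_k\mathbf 1\{G_k>\lambda_0\}]=k-k\,\mathbb P(G_{k+1}\le\lambda_0).$$
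By the moderate deviation theorem [17, Theorem 3.7.1], the last probability is $k^{-(1-\epsilon)^2/2+o(1)}$. So $c_k\le\lambda_0$ for large $k$. ∎

### C. Proofs of Theorems 3 and 4

Both constructions have the following form. The input is independent of $W$. The parameter includes a variable $\Theta$ with $R$ possible values and a uniformly random polynomial $F$ of degree less than $D$ over $\mathbb F_q$. The support of $P_X$ has three parts:

- On $\mathcal X_-$, the labels are determined by $\Theta$.
- On $B=\{1,\dots,R\}\times\mathbb F_q^2$, all points have equal mass, and $(\theta,a,b)$ has label $\mathbf 1\{\theta=\Theta,\ b=F(a)\}$.
- On $\mathcal X_+$, we have $\mathbb P(X\in\mathcal X_+,\,Y=1)\le\epsilon$.

Call a positive example in $B$ a *hit*. Given any value of $W$, a hit has probability $p=P_X(B)/(Rq)$.

**Lemma 7.** *If $q\le n$, $\delta>0$ and $\delta q^D\ge Rn^{D-1}$, then*
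$$H(Y|X,Z^n)\ge p\Big[\mathbb P(\mathrm{Bin}(n,p)<D)-n\epsilon-\frac{D^2}{q}-D\delta\Big]\log\frac{\delta q^D}{Rn^{D-1}}.$$

*Proof.* Condition on the test example being a hit. This event has probability $p$ and is independent of $(W,Z^n)$. Let $j$ be the number of training hits, and consider the following conditions:

1. $j<D$.
2. No training example in $\mathcal X_+$ is positive.
3. The $j+1$ hits have distinct coordinates $a$.
4. The observed training labels have probability at least $\delta/(Rn^j)$ given $X^n$.

Condition 1 has probability $\mathbb P(\mathrm{Bin}(n,p)<D)$. Condition 2 fails with probability at most $n\epsilon$. The coordinates $a$ of the hits are independent and uniform, so the probability that 1 holds and 3 fails is at most $D^2/q$.

Given $X^n$, a label vector satisfying 2 is determined by $\Theta$ and the positions of the hits. There are at most $Rn^j$ such vectors with $j$ hits. Summing over $j<D$, the probability that 1 and 2 hold and 4 fails is at most $D\delta$.

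When all four conditions hold, the labels prescribe $F$ at $j+1\le D$ distinct points. The $n+1$ labels therefore have probability at most $q^{-j-1}$ given the inputs. The posterior probability of the test label is then at most
$$\frac{Rn^j}{\delta q^{j+1}}\le\frac{Rn^{D-1}}{\delta q^D}.$$
On all other outcomes, the logarithmic loss is nonnegative. ∎

Let $\lambda$ attain the maximum defining $c_D$. We have $\lambda\ge1$, because every term $\lambda^{i+1}e^{-\lambda}/i!$ increases on $[0,1]$.

*Proof of Theorem 3.* By interpolation, $\mathcal G_D$ shatters any $D$ points with distinct first coordinates. Consider the online learner that predicts $1$ only when all consistent hypotheses do. Each of its mistakes reveals the polynomial at a new point, so it makes at most $D$ mistakes. Both dimensions therefore equal $D$.

Choose a power of two $q\in(n/(2\lambda),n/\lambda]$ and the uniform prior on polynomials of degree less than $D$ over $\mathbb F_q\subset\mathbb F$. Spread mass $\lambda q/n$ uniformly on $\mathbb F_q^2$. Put the remaining mass on a point $(0,b)$ with $b\notin\mathbb F_q$, whose label is always $0$.

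Apply Lemma 7 with $R=1$, $\epsilon=0$, $p=\lambda/n$ and $\delta=1/\log n$. By Poisson approximation, the bracket is $c_D/\lambda-O(1/\log n)$. The logarithm is $\log n-O(\log\log n)$. ∎

*Proof of Theorem 4.* Let $q_j=2^{j!}$, and let $\mathcal P_j$ be the set of polynomials of degree less than $D$ over $\mathbb F_{q_j}$. The parameter is $W=(F_1,F_2,\dots)$, with independent uniform $F_j\in\mathcal P_j$. The domain is the disjoint union of the blocks
$$B_j=\mathcal P_1\times\dots\times\mathcal P_{j-1}\times\mathbb F_{q_j}^2,\qquad j\ge1,$$
and mass $2^{-j}$ is spread uniformly on $B_j$. The point $(\theta,a,b)\in B_j$ has label $1$ exactly when $\theta=(F_1,\dots,F_{j-1})$ and $b=F_j(a)$.

A positive label in $B_j$ determines all labels in earlier blocks, so a shattered set lies in one block. Within a block, $D$ distinct positive points determine all labels. Hence the VC-dimension is at most $D$, and interpolation in a large block gives equality.

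Parameters that agree in their first $j$ coordinates give data distributions within total variation $2^{-j}$. The family is thus a continuous image of the compact space $\prod_j\mathcal P_j$.

Now apply Lemma 7 to $B_j$, with the earlier blocks as $\mathcal X_-$ and the later blocks as $\mathcal X_+$. The parameters are
$$R_j=\prod_{i<j}q_i^D,\qquad p_j=\frac{2^{-j}}{R_jq_j},\qquad\epsilon_j=\sum_{i>j}p_i,\qquad n_j=\Big\lceil\frac\lambda{p_j}\Big\rceil,\qquad\delta_j=\frac1{\log n_j}.$$
We have $q_j\le n_j$, $\log R_j=o(\log q_j)$ and $\log n_j\sim\log q_j$. Also $n_j\epsilon_j\to0$, since $p_{i+1}/p_i\le1/(2q_{i+1})$. The lemma gives an information gain of at least $(c_D-o(1))\log n_j/n_j$. ∎

### D. Proof of Theorem 5

Fix $w$ and drop it from the notation. We need three lemmas. The first supplies the potentials, adapting the exponential weights of [15] and the online learner of [9].

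**Lemma 8.** *Every class of VC-dimension $D$ has a potential satisfying (2) with $d=D$, in which $\Phi(T)$ is a nondecreasing function of the set $\mathcal H_T$. Every class of Littlestone dimension $L$ has a potential satisfying (2) with $d=L$ whose finite values are integers.*

*Proof.* Let $U$ be the second block. For a label vector $y$ on a sample, let $|y|$ be the number of positions at which it differs from the true labels. Define
$$M(T)=\sum_{y}e^{-|y|},\qquad\Phi(T)=\frac{\log M(T)}{\log n},$$
where $y$ ranges over the distinct label vectors that $\mathcal H_T$ induces on $U$. By (F1), $\Phi\le D$. If $T$ is consistent with the target, then $M(T)\ge1$.

Fix such a $T$ and append the test example $Z$ to $U$. Let $\pi$ be the distribution proportional to $e^{-|y|}$ on the label vectors that $\mathcal H_T$ induces on these $m+1$ examples. Its normalizing constant is
$$M'=M(T+Z)+e^{-1}M(T+\bar Z),$$
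so $1\le M'\le2M(T)$. Therefore
$$n^{-\Delta(\bar Z|T)}=\frac{M(T+\bar Z)}{M(T)}\le2e\,\pi(y_{m+1}\ne Y).$$
By (F1), the entropy of $\pi$ satisfies
$$\mathbb E_\pi|y|=H(\pi)-\log M'\le D\log n.$$
The $m+1$ examples are exchangeable and $T$ is fixed, so
$$\mathbb E\,\pi(y_{m+1}\ne Y)\le \frac{D\log n}{m+1}\le\frac{D\log^2 n}{n}.$$
This proves (2).

For the second claim, draw $i$ uniformly from $\{0,\dots,m\}$, let $U_i$ consist of the first $i$ examples of $U$, and put
$$\Phi(T)=\mathrm{Ldim}(\mathcal H_{T\cup U_i}).$$
For $T$ consistent with the target, $0\le\Phi(T)\le L$. By (F4), one of $\Delta(Z|T)$ and $\Delta(\bar Z|T)$ is at least $1$. Hence $n^{-\Delta(\bar Z|T)}\le1/n+\Delta(Z|T)$. The average of $\mathbb E\Delta(Z|T)$ over $i$ telescopes and is at most $L/(m+1)$. This again gives (2). ∎

Let $\Omega$ be the set of correctly labeled examples that $f_0$ misclassifies. Let $\nu$ be the restriction of the data distribution to $\Omega$, without normalization.

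**Lemma 9.** *The predictor of Section IV satisfies*
$$\mathbb E[-\log Q(Y|X,Z^n)]\le\log n\cdot\mathbb E\big[\gamma(Z)\mathbf 1\{Z\in\Omega,\ f_1(X)\ne Y\}\big]+O\Big(\frac{\log\log n}{n}\Big).$$

*Proof.* If $f_1(X)\ne Y$, the loss equals
$$\log(1/\beta)+\gamma(Z)\mathbf 1\{Z\in\Omega\}\log n.$$
By (F2), the first term contributes $O(\log\log n/n)$.

If $f_1(X)=Y$, the loss is at most $2\beta\sigma(X)$, since $\beta\le1/2$. In this case
$$\sigma(X)\le\mathbf 1\{Z\in\Omega\}+\frac1n+\sum_{T\subseteq S,\ |T|\le k}n^{-\Delta(\bar Z|T)}.\tag{4}$$
By (F3), $\nu(\Omega)=O(\log^2n/n)$ outside an event of probability $1/n$ that depends only on the first block. On that exceptional event we use $\sigma\le1$.

Otherwise, given the first block, the expected number of sets $T$ in (4) is at most
$$\sum_{i\le k}\binom ni\nu(\Omega)^i=O(\log^{2k}n).$$
These sets are consistent with the target and depend only on the first and third blocks, so they are independent of $(\Phi,Z)$. Applying (2) to each of them, the right side of (4) has expectation $O(\log^{2k+2}n/n)$. By the choice of $\beta$, the case $f_1(X)=Y$ contributes $O(1/n)$ in total. ∎

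The last lemma is the source of the constant. It assumes nothing about $\Phi$ beyond monotonicity and boundedness. The threshold rule in its proof resembles those used in streaming submodular maximization [18].

**Lemma 10.** *Let $\nu$ be a finite measure on a countable set $\Omega$, and let $\Phi$ be a nonincreasing function from finite subsets of $\Omega$ to $[0,d]$, where $d\ge1$ is an integer. Let $u=1-\rho_d$ and $k\ge d/u$, and define $\gamma$ by (3). If $S_t$ is the set of points of a Poisson process with intensity $t\nu$, then*
$$t\,\mathbb E\int(\gamma(z,S_t)-u)_+\,\nu(dz)\le(1-u)c_d.$$

*Proof.* Let points arrive in continuous time with intensity $\nu$ per unit time, so that $S_t$ consists of the arrivals up to time $t$.

Start from $T_0=\emptyset$. Given $T_0,\dots,T_j$, put
$$g_j(z)=\min\{1,\Delta(z|T_0),\dots,\Delta(z|T_j)\},$$
$$v_j=\nu\{g_j>u\},\qquad\Gamma_j=\int(g_j-u)_+\,d\nu .$$
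If $v_j=0$, stop and set $K=j$. Otherwise wait for the next arrival $\xi_{j+1}$ in $\{g_j>u\}$, call its arrival time $\tau_{j+1}$, and set $T_{j+1}=T_j+\xi_{j+1}$. This procedure is continued past time $t$ until it stops.

The decrements of $\Phi$ telescope, and each $g_j$ is at most $1$. Therefore
$$\sum_{j<K}g_j(\xi_{j+1})\le\min\{K,d\}.\tag{5}$$
Each term exceeds $u$, so $K\le d/u\le k$. The sequence $\Gamma_j$ is nonincreasing and $\Gamma_K=0$.

Let $J$ be the number of points retained by time $t$. The sets $T_0,\dots,T_J$ all occur in the minimum (3), so $\gamma(\cdot,S_t)\le g_J$. Consequently,
$$\int(\gamma(z,S_t)-u)_+\,\nu(dz)\le\Gamma_J=\sum_{i=1}^K(\Gamma_{i-1}-\Gamma_i)\mathbf 1\{\tau_i>t\}.$$

The set $\{g_j>u\}$ depends only on $\xi_1,\dots,\xi_j$, and not on their arrival times. By the strong Markov property, given the past, $\xi_{j+1}$ has law $\nu(\cdot\mid g_j>u)$, and the waiting time for it is an independent exponential of rate $v_j$. Thus, given the whole sequence $\xi=(\xi_1,\dots,\xi_K)$,
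$$\tau_i=\sum_{j<i}E_{j+1}/v_j$$
with independent standard exponentials $E_j$.

Write $K^*=\max\{K,d\}$. Lemma 2(a) and the monotonicity of $\rho$ give
$$t\,\mathbb E[\Gamma_J\mid\xi]\le\rho_{K^*}\sum_{i=1}^K(\Gamma_{i-1}-\Gamma_i)\sum_{j<i}\frac1{v_j}=\rho_{K^*}\Lambda,\qquad\text{where }\ \Lambda=\sum_{j<K}\frac{\Gamma_j}{v_j}.$$

On the event $j<K$, the ratio $\Gamma_j/v_j$ is the conditional mean of $g_j(\xi_{j+1})-u$ given $\xi_1,\dots,\xi_j$. Hence $\Lambda\le(1-u)K$, and (5) gives
$$\mathbb E\Lambda\le\mathbb E[\min\{K,d\}-uK]\le(1-u)d-u\,\mathbb E(K-d)_+.\tag{6}$$

If $K>d$, then $c_K\le c_d+K-d$ by Lemma 2(b). So, in all cases,
$$(\rho_{K^*}-\rho_d)K\le(1-\rho_d)(K-d)_+.\tag{7}$$

Split $\rho_{K^*}\Lambda=\rho_d\Lambda+(\rho_{K^*}-\rho_d)\Lambda$. Use (6) for the first term, and (7) with $\Lambda\le(1-u)K$ for the second:
$$t\,\mathbb E\Gamma_J\le(1-u)c_d+\big[(1-u)(1-\rho_d)-u\rho_d\big]\,\mathbb E(K-d)_+ .$$
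The bracket vanishes because $u=1-\rho_d$. ∎

We can now prove the theorem. In view of (1) and Lemma 9, it remains to bound
$$\mathcal E=\mathbb E\big[\gamma(Z)\mathbf 1\{Z\in\Omega,\ f_1(X)\ne Y\}\big]$$
by $\alpha/n+O(1/(n\log n))$.

Condition on $f_0$ and $\Phi$. On finite subsets of $\Omega$, the potential takes values in $[0,d]$. Extend the third block to an infinite i.i.d. sequence, and let $N$ be an independent Poisson variable with mean $t=n-3m$. Among the first $N$ examples, those in $\Omega$ form a Poisson process of intensity $t\nu$. They all belong to $S$ unless $N>n-2m$, which has probability at most $e^{-m^2/(2n)}$. Since $\gamma$ is nonincreasing in $S$, Lemma 10 yields
$$\mathbb E\big[(\gamma(Z)-u)_+\mathbf 1\{Z\in\Omega\}\big]\le\frac{(1-u)c_d}{n}+O\Big(\frac1{n\log n}\Big).\tag{8}$$

*Case (a).* With the integer-valued potential, $\gamma\in\{0,1\}$, so $(\gamma-u)_+=(1-u)\gamma$. Dividing (8) by $1-u$ gives the bound with $\alpha=c_L$.

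*Case (b).* We have
$$\gamma(Z)\mathbf 1\{Z\in\Omega,\ f_1(X)\ne Y\}\le u\mathbf 1\{f_1(X)\ne Y\}+(\gamma(Z)-u)_+\mathbf 1\{Z\in\Omega\}.$$
By (F2) and (8), the bound holds with
$$\alpha=uD+(1-u)c_D=c_D+\frac{(D-c_D)^2}{D}.$$

*Case (c).* Let $z,z'\in\Omega$ be distinct. The target agrees with both, and $f_0\in\mathcal H$ agrees with neither. Since no pair is shattered, one of $\mathcal H_{\{z\}}$ and $\mathcal H_{\{z'\}}$ contains the other. Use the first potential of Lemma 8 and write $\varphi(z)=\Phi(\{z\})\in[0,1]$. Then
$$\Delta(z|\{z'\})=(\varphi(z')-\varphi(z))_+,\qquad \Delta(z|\emptyset)\le1-\varphi(z).$$
Thus, for $z\in\Omega$,
$$\gamma(z)\le\int_0^1\mathbf 1\{\varphi(z)<v\}\,\mathbf 1\{\varphi(z')\ge v\text{ for all }z'\in S\}\,dv.$$
With $p_v=\nu\{\varphi<v\}$, we obtain
$$\mathcal E\le\mathbb E\int_0^1p_v(1-p_v)^{n-2m}\,dv\le\frac1{e(n-2m)},$$
which is the bound with $\alpha=1/e$.

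All estimates are uniform in $w$, which completes the proof. ∎

## References

[1] H. Hafez-Kolahi, B. Moniri, and S. Kasaei, "Information-theoretic analysis of minimax excess risk," *IEEE Trans. Inf. Theory*, 2023.

[2] A. Xu and M. Raginsky, "Minimum excess risk in Bayesian learning," *IEEE Trans. Inf. Theory*, 2022.

[3] H. Hafez-Kolahi, B. Moniri, S. Kasaei, and M. Soleymani Baghshah, "Rate-distortion analysis of minimum excess risk in Bayesian learning," in *Proc. ICML*, 2021.

[4] D. Haussler, M. Kearns, and R. E. Schapire, "Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension," *Mach. Learn.*, 1994.

[5] D. Haussler, N. Littlestone, and M. K. Warmuth, "Predicting {0,1}-functions on randomly drawn points," *Inf. Comput.*, 1994.

[6] Y. Li, P. M. Long, and A. Srinivasan, "The one-inclusion graph algorithm is near-optimal for the prediction model of learning," *IEEE Trans. Inf. Theory*, 2001.

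[7] S. Hanneke and L. Yang, "Minimax analysis of active learning," *J. Mach. Learn. Res.*, 2015.

[8] S. Hanneke, "Refined error bounds for several learning algorithms," *J. Mach. Learn. Res.*, 2016.

[9] N. Littlestone, "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm," *Mach. Learn.*, 1988.

[10] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," *J. ACM*, 1989.

[11] D. Haussler, "Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension," *J. Combin. Theory Ser. A*, 1995.

[12] M. Haghifam, S. Moran, D. M. Roy, and G. K. Dziugaite, "Understanding generalization via leave-one-out conditional mutual information," in *Proc. IEEE ISIT*, 2022.

[13] S. Hanneke and J. Wang, "The optimal information complexity of VC learning," arXiv:2610.10600, 2026.

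[14] A. Antos and G. Lugosi, "Strong minimax lower bounds for learning," *Mach. Learn.*, 1998.

[15] N. Littlestone and M. K. Warmuth, "The weighted majority algorithm," *Inf. Comput.*, 1994.

[16] P. Diaconis and M. D. Perlman, "Bounds for tail probabilities of weighted sums of independent gamma random variables," in *Topics in Statistical Dependence*, IMS, 1990.

[17] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

[18] A. Badanidiyuru, B. Mirzasoleiman, A. Karbasi, and A. Krause, "Streaming submodular maximization: Massive data summarization on the fly," in *Proc. ACM KDD*, 2014.
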